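# Characterization of Convergence and Periodic Orbits of Planar Safety Filters around Bounded Obstacles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Mestres, Dall'Anese and Cortés stated that, for a linear planar system with a circular obstacle whose only undesirable equilibrium is a saddle, a safety filter with high enough gain steers every state off the saddle's stable manifold to the origin. We show that this statement needs a further hypothesis, and we find the exact one, without assuming a single saddle. If the nominal closed loop has complex eigenvalues, all trajectories converge at high gain if and only if the backward nominal trajectory of some undesirable equilibrium never returns to the obstacle. Otherwise, no class-$\mathcal K$ function gives convergence. If the eigenvalues are real, every gain works under full actuation. With one input, twice the smallest eigenvalue modulus suffices, and this constant is optimal. These results use the same filter weight as the original statement. For smooth nonlinear planar systems with finitely many bounded obstacles and undesirable equilibria, and with any weight, we prove a semiglobal criterion: outside a tangential case, high-gain convergence is equivalent to the connectivity of a finite graph.

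## I. Introduction

A safety filter based on a control barrier function (CBF) corrects a nominal controller just enough to keep the state away from an obstacle [3]. The correction can destroy the convergence that the nominal controller was designed for. A natural remedy is to raise the gain of the filter, so that it acts only close to the obstacle. This paper determines when that remedy works in the plane.

*Literature Review:* Undesirable equilibria of CBF-based controllers were studied in [4], [5]. Chen, Mestres, Dall'Anese and Cortés [1] classified them for linear planar systems with a circular obstacle. Their main theorem [1, Thm. 1] asserts almost global convergence to the origin at high gain when the only undesirable equilibrium is a saddle. The sequel [2, Prop. 4.5] asserts that high gain removes all limit cycles of nonlinear planar systems with finitely many obstacles. Linear systems with an affine constraint are treated in [6], and Kiss et al. [7] give a complete planar analysis of that case, in which the obstacle is a half-plane. High-gain filters are related to projected dynamical systems in [8].

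We take two ideas from this literature. The first, from [2], is to block cycles with nominal arcs on which the filter is inactive. The second, used in [7] for half-planes, is that the filter is inactive along a slow eigenvector once the gain is large enough.

*Statement of Contributions:* The two high-gain assertions above are false as stated in the cited versions. We replace them with the following results.

*(i)* For nonlinear planar systems satisfying Assumptions 1–3 below, we build a graph from the backward nominal trajectories of the undesirable equilibria. If it is connected, high gain makes all trajectories from a prescribed compact set converge. If it is disconnected, and none of these backward trajectories first returns to an obstacle tangentially, there is a periodic orbit at every high gain (Theorem 1).

*(ii)* In the linear setting of [1] with complex eigenvalues, we remove the restriction on tangencies and show that, when the criterion fails, convergence fails for every class-$\mathcal K$ function (Theorem 2). It fails for some system with a single saddle for every stable complex spectrum (Proposition 1).

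*(iii)* In the same setting with real eigenvalues, we strengthen [1, Thm. 1]. The single-saddle hypothesis is dropped. The unspecified gain threshold disappears for two inputs, and becomes an explicit, optimal constant for one input (Theorem 3).

All proofs are in the Appendix.

## II. Preliminaries and Problem Statement

*Notation.* For $a,b\in\mathbb R^2$, $\det(a,b)=a_1b_2-a_2b_1$. We write $s_+=\max\{s,0\}$. An extended class-$\mathcal K_\infty$ function is an increasing bijection of $\mathbb R$ that fixes $0$.

We use the Poincaré–Bendixson theorem in the following form [9, Ch. VII, Thms. 4.1, 4.2]. For a locally Lipschitz planar field with finitely many equilibria, the limit set of a bounded forward trajectory is an equilibrium, or is a periodic orbit, or contains a nonconstant trajectory that converges to an equilibrium.

### A. Control barrier functions and safety filters

Consider $\dot x=f(x)+g(x)u$ on $\mathbb R^2$, with nominal controller $k$, safe set $\mathcal C=\{h\ge0\}$ and positive definite weight $G(x)$. All these maps are smooth. Put
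$$\tilde f=f+gk,\qquad \ell=\nabla h^\top\tilde f,\qquad \eta=\ell+\alpha(h),\qquad d=\tfrac12\, gG^{-1}g^\top\nabla h .$$
The filter adds to $k$ the input of least $G$-norm that enforces $\dot h\ge-\alpha(h)$. The closed loop is [1]
$$\dot x=F(x):=\tilde f(x)+\mu(x)d(x),\tag{1}$$
where $\mu=-\eta/(\nabla h^\top d)$ if $\eta<0$, and $\mu=0$ otherwise. Hence
$$\dot h=\max\{\ell,-\alpha(h)\}.\tag{2}$$

**Assumption 1** (Nominal system and obstacles). The origin is globally asymptotically stable for $\dot x=\tilde f(x)$, $h(0)>0$, and $\nabla h\neq0$ where $h=0$. The set $\{h\le0\}$ is a union of $N\ge1$ disjoint closed Jordan domains $O_1,\dots,O_N$.

**Assumption 2** (Feasibility). $g^\top\nabla h\ne0$ at each point of $\partial\mathcal C$ where $\ell\le0$.

We call $\alpha$ *admissible* if it is locally Lipschitz, of extended class $\mathcal K_\infty$, and $\eta>0$ at each point of $\mathcal C$ where $g^\top\nabla h=0$. Only admissible $\alpha$ are considered. We say that $\alpha$ has *gain at least* $\kappa$ if $\alpha(s)\ge\kappa s$ for $s\ge0$.

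The field $F$ is locally Lipschitz near $\mathcal C$. By (2), both $\mathcal C$ and $\operatorname{Int}\mathcal C$ are forward invariant. The origin is asymptotically stable, since $\mu=0$ near it. The other equilibria in $\mathcal C$, called *undesirable*, form the set [1, Lemma 1]
$$\hat{\mathcal E}=\{q\in\partial\mathcal C:\ \tilde f(q)=-\nu d(q)\text{ for some }\nu>0\},$$
which does not depend on $\alpha$.

**Assumption 3** (Finiteness). The set $\hat{\mathcal E}$ is finite.

### B. Problem Statement

System (1) is *convergent on* $X$ if every trajectory starting in $X\cap\mathcal C$ tends to the origin or to a point of $\hat{\mathcal E}$. When $\hat{\mathcal E}$ is a single saddle, convergence on $\mathcal C$ is exactly the property asserted in [1, Thm. 1].

**Problem 1.** Decide from $\tilde f$, $d$ and $h$ whether $\alpha$ can be chosen so that (1) is convergent.

## III. Characterization of High-Gain Convergence

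We first show that a bounded trajectory can fail to converge only by circling the origin.

**Lemma 1** (Nonconvergent trajectories circle the origin). *Let Assumptions 1–3 hold, and consider a bounded trajectory in $\mathcal C$ that does not converge. Its limit set contains a point $z$ with $F(z)\neq0$. For any $T,\varepsilon>0$, some Jordan curve in $\operatorname{Int}\mathcal C$ encloses the origin and consists of an arc of the trajectory after time $T$ and a segment within distance $\varepsilon$ of $z$. Moreover, every periodic orbit in $\mathcal C$ lies in $\operatorname{Int}\mathcal C$ and encloses the origin.*

At $q\in\hat{\mathcal E}$ we have $\ell(q)<0$, so the backward nominal trajectory of $q$ starts into $\operatorname{Int}\mathcal C$.

**Definition 1** (Exposure graph). The equilibrium $q$ is *exposed* if this backward trajectory never returns to $\partial\mathcal C$. Otherwise, let $p\in\partial O_j$ be its first return. Then $q$ is *shielded by* $O_j$ if $\ell(p)>0$, and *grazing* if $\ell(p)=0$.

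The undirected graph $\mathcal G$ has vertices $O_1,\dots,O_N,\infty$. An equilibrium $q\in\partial O_i$ joins $O_i$ to $\infty$ if it is exposed, and to $O_j$ if it is shielded by $O_j$.

**Theorem 1** (High-gain dichotomy). *Let Assumptions 1–3 hold and let $X$ be compact. There is $\kappa^*>0$ such that, for every admissible $\alpha$ with gain at least $\kappa^*$:*

1. *if $\mathcal G$ is connected, then (1) is convergent on $X$;*
2. *if $\mathcal G$ is disconnected and no equilibrium is grazing, then (1) has a periodic orbit in $\operatorname{Int}\mathcal C$ that encloses the origin.*

*If $\ell\ge-\kappa h$ outside a compact set for some $\kappa>0$, one may take $X=\mathcal C$ in 1).*

The graph does not depend on $\alpha$. It is computed from one finite nominal arc per equilibrium, because a backward trajectory that leaves a Lyapunov sublevel set containing the obstacles never returns.

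**Remark 1** (Why high gain can fail). A trajectory can slide along an obstacle, leave it, circle the origin, and land again on the same sliding arc. Raising the gain only moves this cycle closer to the obstacle. In case (iv) of the proof of [2, Prop. 4.5], the gain needed to exclude a cycle depends on that cycle, which in turn depends on the gain.

## IV. LTI Planar Systems with Safety Filters

We now adopt the setting of [1, Thm. 1]. Let $\dot x=Ax+Bu$, where $B$ has full column rank $m\in\{1,2\}$, and let $k(x)=-Kx$ with $\tilde A=A-BK$ Hurwitz. Take
$$h(x)=\|x-c\|^2-r^2,\qquad \|c\|>r>0,\qquad G=B^\top B.$$
With $y=x-c$ we have $d=\Pi y$, where $\Pi$ is the orthogonal projector onto the range of $B$. An ellipse with shape matrix $P$ and weight $G=B^\top PB$ reduces to this case through $x\mapsto P^{1/2}x$, cf. [1, Prop. 1].

Assumption 2 is in force throughout this section. It is automatic for $m=2$. For $m=1$, choose an orthonormal basis with $B$ parallel to $e_2$, and let $a_{11}=e_1^\top\tilde Ae_1$. Evaluating $\ell$ at $y=\pm re_1$ shows that Assumption 2 is equivalent to
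$$r\,a_{11}>|e_1^\top\tilde Ac|.\tag{3}$$
In both cases,
$$\ell>0\ \text{ at every point of }\mathcal C\text{ where }d=0.\tag{4}$$
So every locally Lipschitz extended class-$\mathcal K_\infty$ function is admissible.

Assumption 3 holds because $\det(d,\tilde Ax)$ restricts to a nonzero trigonometric polynomial on $\partial\mathcal C$. By (2), trajectories exist for all positive times. If the gain exceeds $\|\tilde A+\tilde A^\top\|$, the filter is inactive outside a compact set, and all trajectories are bounded.

### A. Complex eigenvalues

Define the open set
$$U=\{x\ne0:\ h(e^{-\tilde At}x)>0\text{ for all }t\ge0\}.$$
Its complement is compact.

**Theorem 2** (Exact condition for convergence). *Let $\tilde A$ have eigenvalues $-\sigma\pm i\omega$ with $\sigma,\omega>0$. The following are equivalent:*

- *(a) some undesirable equilibrium is exposed;*
- *(b) there is $\kappa^*$ such that (1) is convergent on $\mathcal C$ for every $\alpha$ with gain at least $\kappa^*$;*
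- *(c) system (1) is convergent on $\mathcal C$ for at least one $\alpha$.*

*If they fail, then for every $\alpha$ the set $U$ is forward invariant and no trajectory in $U$ converges. Each bounded trajectory in $U$ then tends to a periodic orbit that encloses the origin and the obstacle.*

No amount of damping guarantees (a) as long as the eigenvalues are complex.

**Proposition 1** (Failure for every complex spectrum). *For all $\sigma,\omega>0$ and $m\in\{1,2\}$, there is a system as above with eigenvalues $-\sigma\pm i\omega$ and exactly one undesirable equilibrium, which is a saddle for every linear $\alpha$ and is not exposed.*

### B. Real eigenvalues

**Theorem 3** (Optimal gains). *Let $\tilde A$ have real eigenvalues $\lambda_1,\lambda_2<0$, and let $\lambda_*=\min\{|\lambda_1|,|\lambda_2|\}$.*

1. *If $m=2$, then (1) is convergent on $\mathcal C$ for every $\alpha$.*
2. *If $m=1$, then (1) is convergent on $\mathcal C$ for every $\alpha$ with gain at least $2\lambda_*$.*
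3. *For all $\lambda_1,\lambda_2<0$ and $0<\alpha_0<2\lambda_*$, some system with $m=1$ and these eigenvalues satisfies (3) and has unbounded trajectories for $\alpha(s)=\alpha_0s$.*

Theorems 2 and 3 immediately give the exact form of [1, Thm. 1].

**Corollary 1** (Almost global stability). *In the setting of this section, suppose that $\hat{\mathcal E}=\{q\}$ and that $q$ is a saddle. Every safe state off the stable manifold of $q$ is attracted to the origin, for all sufficiently large linear gains, if and only if $\tilde A$ has real eigenvalues or $q$ is exposed. Otherwise, the region of attraction of the origin is bounded for every $\alpha$.*

We do not determine the smallest sufficient gain in the exposed complex case.

## V. Examples

Both examples use a plant and an obstacle from [1, Sec. V]. Their single undesirable equilibrium is a saddle, by Appendix D.

*Under-actuated plant.* Let
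$$A=\begin{bmatrix}4&2\\1&1\end{bmatrix},\qquad B=\begin{bmatrix}3\\1\end{bmatrix},\qquad c=(3,2),\qquad r=1.$$
Condition (3) reads $2/5>1/\sqrt{10}$, and the undesirable equilibrium is $q=(2,2)$. The choice $K=[3\ \ {-2}]$ of [1] gives the double eigenvalue $-1$, so every gain of at least $2$ works.

Now take $K=[2.05\ \ {-1.05}]$. Then $\operatorname{tr}\tilde A=-0.1$ and $\det\tilde A=1$. One backward turn carries $q$ to $e^{2\pi\sigma/\omega}q\approx(2.74,2.74)$, which is inside the obstacle. So $q$ is not exposed. By Theorem 2, at every high gain all distant states tend to a periodic orbit. This contradicts [1, Prop. 2 and Thm. 1] and [2, Prop. 4.5].

*Single integrator.* Identify $\mathbb R^2$ with $\mathbb C$. Let $\tilde Ax=\lambda x$ with $\lambda=-\frac1{20}+i$, and take $c=2$, $r=1$. The equilibrium is $q=2\nu/(\lambda+\nu)$ with $\nu=\frac1{20}+\sqrt{3.01}$, so $1<|q|<1.8$. Within time $2\pi$, its backward trajectory meets the positive real axis at a point between $1$ and $1.8e^{\pi/10}<3$. This point is inside the obstacle, so convergence fails for every $\alpha$.

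## Appendix

### A. Proof of Lemma 1

The limit set is connected and there are finitely many equilibria, so $z$ exists.

If the trajectory stayed on some $\partial O_i$, that curve would be a periodic orbit, and (2) would give $\ell\le0$ on it. Then $O_i$ would be forward invariant for $\tilde f$, contrary to Assumption 1. Hence the trajectory eventually stays in $\operatorname{Int}\mathcal C$.

Choose a short segment through $z$ transversal to $F$. If $z\in\partial\mathcal C$, then $F(z)$ is tangent to $\partial\mathcal C$, because the whole orbit of $z$ lies in $\mathcal C$. In that case take the segment normal to $\partial\mathcal C$. Two consecutive late crossings determine an arc and a subsegment that form a Jordan curve in $\operatorname{Int}\mathcal C$. For a periodic orbit, this curve is the orbit itself.

The field $F$ is tangent to the arc. Since $F$ is transversal to the subsegment, its rotation along the subsegment equals the sum of the two exterior angles. By the theorem of turning tangents [12, Sec. 4-5], $F$ has index one along the curve.

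For $s\in[0,1]$, the field $\tilde f+s\mu d$ has no zero in $\operatorname{Int}\mathcal C\setminus\{0\}$. Indeed, where $\mu>0$ we have $\nabla h^\top(\tilde f+s\mu d)\le-\alpha(h)<0$. So $\tilde f$ also has index one along the curve, which therefore encloses the origin. ∎

### B. Proof of Theorem 1

*Step 1: behavior near $q\in\hat{\mathcal E}$.* Choose a smooth local first integral $s$ of $d$ with $s(q)=0$ and $\nabla s(q)\neq0$. Since $\nabla h^\top d>0$, the pair $(s,h)$ is a coordinate system near $q$. In these coordinates,
$$\dot s=\nabla s^\top\tilde f=:\phi(s,h),$$
independently of $\alpha$, and $\phi(0,0)=0$.

Let $L>0$ be a local Lipschitz constant of $\phi$. Choose a small box $|s|\le\varepsilon_0$, $0\le h\le\varepsilon_0$, on which $\ell\le-3L\varepsilon_0$ and $\phi(s,0)\ne0$ for $s\neq0$. The last condition is possible by Assumption 3. If the gain is at least $3L$, then $\dot h\le-3Lh$ on the box.

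For $0<\varepsilon<\varepsilon_0/2$, define a triangle, its top, and two wings:
$$T_q=\{|s|\le h\le\varepsilon\},\qquad \Sigma_q=\{|s|\le h=\varepsilon\},\qquad W_\pm=\{0\le h<\pm s,\ |s|+h<\varepsilon_0\}.$$
On the sides $|s|=h>0$ we have $\frac{d}{dt}(|s|-h)\ge Lh>0$. So trajectories cross the sides only from the triangle into the wings.

If $s\,\phi(s,0)<0$ on a wing, then
$$\tfrac d{dt}(|s|+h)\le-|\phi(s,0)|-2Lh$$
there. Such a wing is forward invariant, relatively open in $\mathcal C$, and attracted to $q$. We call it a *trap*. On any other wing, $|s|-h$ is positive and increasing. We obtain three facts.

- **(P1)** A trajectory converging to $q$ either enters a trap or eventually stays in $T_q$.
- **(P2)** Followed backward, each point of $T_q\setminus\{q\}$ stays in $T_q$ until it reaches $\Sigma_q$.
- **(P3)** Some trajectory from $\Sigma_q$ stays in $T_q$ and converges to $q$.

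Fact (P3) is Ważewski's shooting argument. The points of $\Sigma_q$ that exit into $W_+$, and those that exit into $W_-$, form disjoint nonempty open subsets of the connected set $\Sigma_q$.

*Step 2: choice of the gain.* Let $V$ be a smooth, proper, strict Lyapunov function for $\tilde f$ [10, Thm. 4.17]. Choose $\Omega=\{V\le v_0\}$ with $X$ and all obstacles in its interior. The set $O_\infty=\{V\ge v_0\}$ represents the vertex $\infty$. It is connected, being a retract of $\mathbb R^2\setminus\{0\}$ along the nominal flow.

Fix a point $o_i$ inside each $O_i$. Regard a small set $\{V<v_1\}$ as one more trap. Take this set and the boxes so small that they lie in pairwise disjoint discs containing no $o_i$, with the disc around the origin inside $\operatorname{Int}\mathcal C$.

Let $p$ minimize $V$ over the obstacles. Then $\nabla V(p)$ is a negative multiple of $\nabla h(p)$, so $\ell(p)>0$. After leaving $p$, its forward nominal trajectory stays in $\operatorname{Int}\mathcal C$. Let $Z_0$ be the closure of this trajectory.

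For each non-grazing $q$, the backward nominal trajectory of $q$ first reaches $O_1\cup\dots\cup O_N\cup O_\infty$ transversally, at the other vertex of its edge. These compact arcs are pairwise disjoint, by uniqueness and because $\ell<0$ on $\hat{\mathcal E}$.

Let $Y_q$ be the union of $T_q$ and the corresponding backward nominal arcs from $\Sigma_q$. For small $\varepsilon$, continuous dependence shows that these arcs also end transversally. The sets $Y_q$ are then compact and pairwise disjoint, and each meets only the vertices of its own edge.

Consider the compact set formed by the arcs from all $\Sigma_q$, by $Z_0$, by $\partial\Omega$ and by $\{V\le v_1\}$. At each of its points $h\geq 0$, and $\ell>0$ where $h=0$. So we can choose $\kappa^*$, at least as large as every $3L$, with $\ell+\kappa^*h>0$ on this set. The filter is then inactive there. In particular, $\Omega\cap\mathcal C$ is forward invariant and $\{V<v_1\}$ is indeed a trap. Together with (P2), we get:

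- **(P4)** Followed backward under (1), each point of $Y_q\setminus\{q\}$ stays in $Y_q$ until it leaves $\Omega\cap\mathcal C$, which it does in finite time.

*Step 3: proof of 1).* By (P3) and (P4), each edge yields a trajectory in $Y_q$ that starts on the other vertex and converges to $q$. Let $Z_q$ be its closure. Since $\mathcal G$ is connected, the set
$$Z=Z_0\cup O_\infty\cup\bigcup_iO_i\cup\bigcup_qZ_q$$
is connected. It is also unbounded and contains the origin.

Suppose a trajectory in $\Omega\cap\mathcal C$ does not converge. For positive times it avoids $Z_0$, every $Z_q$, and $O_\infty$. The point $z$ of Lemma 1 also lies outside these closed sets, since its whole orbit stays in $\Omega\cap\mathcal C$. Lemma 1 therefore gives a Jordan curve that encloses the origin and misses $Z$, which is impossible.

Under the additional bound on $\ell$, take $\Omega$ to contain the exceptional compact set and take $\kappa^*\geq\kappa$. The filter is inactive outside $\Omega$, so every trajectory enters $\Omega$.

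*Step 4: proof of 2).* Let $Y$ be the union of all obstacles, $O_\infty$, and all $Y_q$. A component of $\mathcal G$ not containing $\infty$ gives a compact set $Y'\subset Y$ such that $Y\setminus Y'$ is closed.

For a compact subset of an open planar set, some finite sum of closed curves in their difference has winding number one about each point of the compact set [11, Thm. 13.5]. Apply this to $Y'$ and the complement of $Y\setminus Y'$. We obtain a closed curve $\Lambda\subset\mathbb R^2\setminus Y$ with nonzero winding number about some $o_i$.

Suppose all trajectories from $\Lambda$ converge. By (P4), none of them enters a triangle. By (P1), each enters a trap. The traps are disjoint, relatively open and forward invariant. As $\Lambda$ is connected and compact, the flow carries all of $\Lambda$ into one trap at a common time. This is a homotopy in $\mathcal C$ to a curve with winding number zero about $o_i$, a contradiction.

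So some trajectory in $\Omega\cap\mathcal C$ does not converge. Its limit set meets no trap. By (P4), it also meets no set $T_q\setminus\{q\}$. By (P1), it contains no nonconstant convergent trajectory. It is therefore a periodic orbit, and Lemma 1 completes the proof. ∎

### C. Proof of Theorem 2

Theorem 1 gives (a)⇒(b), and (b)⇒(c) is immediate. It remains to prove the last two assertions when (a) fails, since they contradict (c).

After a reflection if needed, assume $\det(x,\tilde Ax)>0$ for $x\neq0$. Put $S(x)=\det(d(x),\tilde Ax)$.

*A first integral.* In polar coordinates $(R,\vartheta)$ of a real Jordan basis, the nominal flow is $\dot R=-\sigma R$, $\dot\vartheta=\omega$. So
$$\psi=\log R+(\sigma/\omega)\vartheta$$
is a first integral, defined modulo $\Delta=2\pi\sigma/\omega$. Two points lie on the same nominal orbit exactly when their values of $\psi$ agree modulo $\Delta$. Comparisons of $\psi$ below use continuous branches. Direct computation gives
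$$\nabla\psi(x)^\top v=\frac{\det(v,\tilde Ax)}{\det(x,\tilde Ax)},\qquad\text{so that}\qquad \dot\psi=\frac{\mu S}{\det(x,\tilde Ax)}\ \text{ along (1)}.\tag{5}$$

*The curve $\Gamma$.* For $\nu\ge0$, the determinant $D(\nu)=\det(\tilde A+\nu\Pi)$ is positive. For $m=2$ this holds because $\tilde A$ has no real eigenvalue. For $m=1$ it holds because $D=\det\tilde A+\nu a_{11}$. The unique solution of $\tilde Ax=-\nu d(x)$ is
$$\gamma(\nu)=\frac{\nu}{D(\nu)}\,(\operatorname{adj}\tilde A+\nu\operatorname{adj}\Pi)\,\Pi c .\tag{6}$$
Here $\Pi c\neq0$, by (4) applied at the origin. Let $\Gamma=\gamma((0,\infty))$. Then $\hat{\mathcal E}=\Gamma\cap\partial\mathcal C$, and $\ell=-2\nu\|d\|^2<0$ on $\Gamma$.

By (6), $\Gamma$ starts at the origin and lies in a sector of angle less than $\pi$. As $\nu\to\infty$, it converges to a point with $d=0$ and $\ell=0$. By (4), this point is in the interior of the obstacle.

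Write $w=\tilde A\gamma$, so that $\Pi w=w$. Differentiating the equation for $\gamma$ gives
$$(\tilde A+\nu\Pi)\gamma'=-d=w/\nu.\tag{7}$$
Thus $\det(\gamma',w)=\det(w,\tilde Aw)/(\nu D)>0$. By (5), $\Gamma$ is transversal to the nominal flow and $\psi\circ\gamma$ is strictly increasing. Two facts follow.

- **(Q1)** If $\gamma(\nu')=e^{-\tilde At}\gamma(\nu)$ with $t>0$, then $\nu'>\nu$. Indeed, $\omega t=\vartheta(\gamma(\nu))-\vartheta(\gamma(\nu'))+2\pi j$ for an integer $j$, and $j\ge0$ by the sector property. Hence $\psi(\gamma(\nu'))=\psi(\gamma(\nu))+j\Delta$, so $\nu'\ge\nu$. Equality would give a periodic nominal orbit.
- **(Q2)** Each nonzero nominal trajectory meets $\Gamma$ at arbitrarily late times, because $\psi(\gamma(\nu))\to-\infty$ as $\nu\to0$.

**Lemma 2** (Sign of the correction). *If $x\ne0$, $\ell(x)\le0$, and $e^{-\tilde At}x\in\mathcal C\setminus\Gamma$ for all $t\ge0$, then $S(x)>0$.*

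*Proof.* Let $m=2$. Far in the past of the nominal trajectory, $S=\det(y,\tilde Ay)+\det(y,\tilde Ac)>0$. At a first zero of $S$ we would have $\tilde Ax=-\nu y$ with $\nu\neq0$, and
$$0\ge\dot S=-\nu\det(y,\tilde Ay).$$
So $\nu>0$ and that point would be in $\Gamma$.

Let $m=1$ and write $w=\tilde Ax$, so that $S=-y_2w_1$ and $\ell=2(y_1w_1+y_2w_2)$. Suppose $S(x)\le0$. By (4), $y_2\neq0$. Replacing $(x,c)$ by $(-x,-c)$ if needed, assume $y_2<0$. Then $w_1\le0$. If $w_1=0$, then $\ell\le0$ forces $w_2>0$.

Follow the nominal trajectory backward until $w$ is first a positive multiple of $e_2$. The vector $w$ rotates clockwise, so $w_1\le0$ throughout. We claim that $y_2$ stays negative.

- If $w_2\ge0$ initially, it remains so, and $y_2$ does not increase.
- If $w_2<0$ initially, then $\ell\le0$ forces $y_1>0$, and $y_1$ increases in backward time. A zero of $y_2$ would give $\ell=2y_1w_1\le0$, contrary to (4).

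At the final point, $w$ is therefore a negative multiple of $d=y_2e_2$. That point is in $\Gamma$, a contradiction. ∎

**Lemma 3** (One-sidedness). *Let $z\in\overline U\setminus\{0\}$. Suppose $h(e^{-\tilde At}z)=0$ for some $t>0$, and the backward nominal trajectory of $z$ misses $U\cap\Gamma$. Then $\psi>\psi(z)$ at all points of $U$ near $z$.*

*Proof.* Let $\tau$ be the largest such $t$, and let $p=e^{-\tilde A\tau}z$. Since $h\ge0$ along the backward trajectory of $z$, we have $\ell(p)=0$. Hence $p\notin\Gamma$. All earlier points lie in $U$, and so are not in $\Gamma$. Lemma 2 gives $S(p)>0$.

Thus the segment $p+s\,d(p)$, for small $|s|$, is transversal to the nominal flow. Both $\psi$ and $h$ increase with $s$. The backward trajectory of any $x$ near $z$ meets this segment. If $x\in U$, it does so where $h>0$. So $s>0$ and $\psi(x)>\psi(z)$. ∎

Now assume that no equilibrium is exposed, and let $\alpha$ be arbitrary.

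*Step 1: $U\cap\Gamma=\emptyset$.* Otherwise, let $\nu^*=\sup\{\nu:\gamma(\nu)\in U\}<\infty$ and $z=\gamma(\nu^*)$. Since $U$ is open, $z\in\overline U\setminus U$. So $h(e^{-\tilde At}z)=0$ for some $t\ge0$. If this happened only at $t=0$, then $z$ would be an exposed equilibrium. So it happens for some $t>0$.

By (Q1), the backward trajectory of $z$ misses $U\cap\Gamma$, and Lemma 3 applies. But $z$ is a limit of points $\gamma(\nu)\in U$ with $\nu<\nu^*$, where $\psi<\psi(z)$. This is a contradiction.

*Step 2: $U$ is forward invariant.* If $x\in U$ and $\mu(x)>0$, then $\ell(x)<0$. Step 1 and Lemma 2 give $S(x)>0$. By (5) and continuity, $\dot\psi\ge0$ on $\overline U\setminus\{0\}$.

Suppose a trajectory first leaves $U$ at $z$. Then $z\ne0$ and $h(z)>0$, so Lemma 3 applies. It gives $\psi>\psi(z)$ just before the exit, contradicting $\dot\psi\ge0$. Hence $U$ and $\overline U$ are forward invariant.

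*Step 3: no nonconstant trajectory in $\overline U$ converges.* The region of attraction of the origin is open, so it meets $U$ if it meets $\overline U$. A trajectory in $U$ that converges to the origin is eventually nominal. By (Q2) it meets $\Gamma$, contrary to Step 1.

Suppose a trajectory in $\overline U$ converges to $q\in\hat{\mathcal E}$. Since $q$ is not exposed, Lemma 3 gives $\psi\ge\psi(q)$ on $\overline U$ near $q$. Along the trajectory, $\psi$ is nondecreasing with limit $\psi(q)$, so it is eventually constant. Near $q$ we have $\mu>0$ and $\ell<0$. So (5) gives $S=0$, and the trajectory lies on the arc of $\Gamma$ through $q$. As $\psi\circ\gamma$ is strictly increasing, the trajectory is constant.

*Step 4: bounded trajectories.* By Step 3 and the Poincaré–Bendixson theorem, the limit set of a bounded trajectory in $U$ is a periodic orbit in $\overline U$. By Lemma 1, this orbit lies in $\operatorname{Int}\mathcal C$ and encloses the origin.

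The orbit misses $\Gamma$. Otherwise, by transversality, a short nominal arc would carry a nearby point of $U$ to $U\cap\Gamma$. Since $\Gamma$ joins the origin to the obstacle, the orbit encloses both. ∎

### D. Proof of Proposition 1

Let $\alpha(s)=\alpha_0s$ and $q=\gamma(\nu)\in\hat{\mathcal E}$. By (2), the Jacobian at $q$ has the eigenvalue $-\alpha_0$, and a second eigenvalue $\lambda_\parallel$ whose eigenvector $v$ is tangent to $\partial\mathcal C$. Thus
$$(\tilde A+\nu\Pi)v+(\nabla\mu^\top v)\,d=\lambda_\parallel v.$$
Taking the determinant with $d$ and using (7) gives
$$\lambda_\parallel=-\frac{D(\nu)\,(h\circ\gamma)'(\nu)}{\nabla h^\top d}.$$
So $q$ is a saddle when $(h\circ\gamma)'(\nu)<0$.

For $m=1$, (6) shows that $\gamma$ moves with nonzero speed along a segment from the origin to an interior point of the disc. There is then exactly one undesirable equilibrium, and it is a saddle, as in [1, Props. 4, 5].

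In the two constructions below, take $A=\tilde A$ and $K=0$.

*Case $m=1$.* Let $B=e_2$ and
$$\tilde A=\begin{bmatrix}1&-(1+\sigma)^2-\omega^2\\1&-1-2\sigma\end{bmatrix},\qquad c=\tilde A^{-1}B,\qquad r=\|c\|\tanh\frac{\pi\sigma}{\omega}.$$
Then (3) holds, $\Gamma$ is the open segment from $0$ to $c$, and $q=(1-r/\|c\|)c$. One backward turn carries $q$ to
$$e^{2\pi\sigma/\omega}q=(1+r/\|c\|)\,c\in\partial\mathcal C.$$
So $q$ is not exposed.

*Case $m=2$.* Let $B=I$, $c=e_1$, $r=1/2$, $\delta=\sigma^2+\omega^2$, and
$$\tilde A=\begin{bmatrix}0&-\delta/\varepsilon\\\varepsilon&-2\sigma\end{bmatrix},\qquad 0<\varepsilon\le\sqrt\delta.$$
Then $\gamma-c=-(\delta,\varepsilon\nu)/D$, with $D=\nu^2-2\sigma\nu+\delta$. For $\nu\le2\sigma$ we have $\|\gamma-c\|\ge1$. For $\nu\ge2\sigma$,
$$\frac{d}{d\nu}\log\|\gamma-c\|=\frac{\nu}{\delta^2/\varepsilon^2+\nu^2}-\frac{2(\nu-\sigma)}{D}<0,$$
because $2(\nu-\sigma)\ge\nu$ and $D<\delta+\nu^2$. So there is exactly one undesirable equilibrium $q$, and it is a saddle.

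In the coordinates $(x_1,x_2/\varepsilon)$, the nominal flow does not depend on $\varepsilon$. As $\varepsilon\to0$, the point $q$ tends in these coordinates to $(1/2,-\nu_0/(2\delta))$, where $\nu_0>0$ solves $D(\nu_0)=2\delta$. The backward spiral from this limit reaches $x_1=1$ at some time $t_0>0$. In the original coordinates, $e^{-\tilde At_0}q\to c$. So $q$ is not exposed for small $\varepsilon$. ∎

### E. Proof of Theorem 3

Write $y=\rho e$ with $e=(\cos\theta,\sin\theta)$. Put $a=e^\top\tilde Ae$, $b=\det(e,\tilde Ae)$ and $\bar\alpha=\alpha(h)/(2\rho^2)\ge0$. Then
$$\frac{\dot\rho}{\rho}=\max\{a+O(\rho^{-1}),-\bar\alpha\},\qquad \dot\theta=b+O(\rho^{-1})+\mu\det(e,\Pi e),\tag{8}$$
$$\mu=\frac{(-a-\bar\alpha+O(\rho^{-1}))_+}{\|\Pi e\|^{2}}.$$
By (3), $a>0$ where $\Pi e=0$. So, for large $\rho$, $\|\Pi e\|$ is bounded away from zero wherever $\mu>0$.

**Lemma 4** (Boundedness). *A trajectory that eventually avoids some ray from the origin is bounded.*

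*Proof.* At a zero of $b$, the number $a$ is an eigenvalue of $\tilde A$. So $|b|$ is bounded away from zero on $\{a\ge-\lambda_*/2\}$. On $\{a\ge-\varepsilon\}$ we have $\mu=O(\varepsilon+\rho^{-1})$.

Fix $\varepsilon$ small and $\rho_0>\|c\|$ large. For $\rho\ge\rho_0$, (8) gives $\dot\theta/b\ge1/2$ on $\{a\ge-\varepsilon\}$, and $\dot\rho/\rho\le(a+\varepsilon)_+$ for all $\theta$. Hence
$$\dot\rho/\rho\le\chi(\theta)\,\dot\theta,\qquad \chi=2(a+\varepsilon)_+/b,$$
where $\chi$, extended by zero, is continuous and periodic.

For $\rho\ge\rho_0$, the angle between $x$ and $y$ is less than $\pi/2$. Since $x$ avoids a ray, $\theta$ changes by at most $3\pi$ during any late excursion into $\{\rho\ge\rho_0\}$. So $\log\rho$ rises by at most $3\pi\max|\chi|$. ∎

*Proof of 1).* Choose $v\neq0$ with $v^\top\tilde A=\lambda_1v^\top$ and $v^\top c\ge0$. Then
$$\tfrac d{dt}\,v^\top x=(\lambda_1+\mu)\,v^\top x-\mu\, v^\top c .$$
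Once $v^\top x\le0$, it remains so. Every trajectory therefore eventually stays in one closed half-plane bounded by $\{v^\top x=0\}$. It is bounded by Lemma 4. If it did not converge, Lemma 1 would give a Jordan curve in that half-plane enclosing the origin, which is impossible.

*Proof of 2).* Let $v$ be a unit eigenvector for $-\lambda_*$ with $v^\top c\le0$. At $x=tv$ with $t\ge0$, we have $h>0$ and
$$\eta\ge\ell+2\lambda_*h=2\lambda_*\big(\|c\|^2-r^2-t\,v^\top c\big)>0 .$$
So the open ray through $v$ is an orbit of (1). Every other trajectory avoids it, and is bounded by Lemma 4. A compact limit set cannot meet this ray, whose backward trajectory is unbounded. If a trajectory did not converge, Lemma 1 would give a Jordan curve enclosing the origin and missing the ray, which is impossible.

*Proof of 3).* Let $\kappa_0=\alpha_0/2$. As $\rho\to\infty$, the right-hand sides in (8) converge uniformly to $\pi$-periodic functions $a_\infty=\max\{a,-\kappa_0\}$ and $b_\infty$. Suppose that $b_\infty$ has no zero and that
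$$I=\int_0^\pi \frac{a_\infty}{|b_\infty|}\,d\theta>0.$$
Then, sufficiently far out, $\log\rho$ gains at least $I/2$ per half-turn and varies by a bounded amount within each half-turn. So distant trajectories diverge.

We verify these two conditions for
$$\tilde A=\begin{bmatrix}\lambda_1&M\\0&\lambda_2\end{bmatrix},\qquad B=\begin{bmatrix}1\\-1\end{bmatrix},\qquad c=\tilde A^{-1}B,\qquad r=\frac{\|c\|}2,$$
with $M$ large. Condition (3) holds once $M>|\lambda_1+\lambda_2|$.

Put $p_i=|\lambda_i|-\kappa_0>0$ and $\tau=\tan\theta$. Then $(1+\tau^2)a=\lambda_1+M\tau+\lambda_2\tau^2$. Call a direction *active* if $a<-\kappa_0$, that is, if $p_1-M\tau+p_2\tau^2>0$. We have
$$-b_\infty=\begin{cases}\dfrac{p_1-(M-p_2)\tau}{1-\tau}&\text{in active directions},\\[2mm] \dfrac{\tau(M\tau-p_1+p_2)}{1+\tau^2}&\text{otherwise.}\end{cases}$$
The first formula follows because the filter does not change the component of the velocity along $(1,1)$. Let $\tau_M=2|\lambda_1|/M$. For large $M$, there are three ranges.

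- *$\tau<0$ or $\tau>1$, including $\theta=\pi/2$.* Both formulas give $-b_\infty\ge p_1$ where they apply. This range contributes at least $-\pi\kappa_0/p_1$ to $I$.
- *$0\le\tau\le\tau_M$.* In inactive directions, $M\tau\ge p_1$ and $-b_\infty\ge p_2\tau/2$. In active directions, $-b_\infty\ge\max\{p_2\tau,\ p_1-M\tau\}$. In both cases $-b_\infty\ge p_1p_2/(2M)$. This range contributes at least $-4\kappa_0|\lambda_1|/(p_1p_2)$.
- *$\tau_M\le\tau\le1$.* Here $a>0$ and $b_\infty=b<0$. As $M\to\infty$, the integrand tends pointwise to $\cot\theta$ on $(0,\pi/4]$. By Fatou's lemma, this contribution tends to $+\infty$.

Hence $b_\infty<0$ everywhere and $I>0$ for large $M$. ∎
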